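# What Integer Rényi Entropies Determine About Entropy Density: A Müntz Criterion, a Tail Certificate, and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica method infers the entropy density of a spin chain from the growth rates of the traces $\operatorname{tr}\rho_n^k$, $k=2,3,\dots$. Fannes and Van Ryn raised the question of whether these rates determine the entropy density at all. We study it in exponent space, where the rates are integer samples of one function $K(t)$ and the entropy density is $-K'(1)$.

The answer is no, even without a phase transition. For each $\alpha<1/2$ we construct uncountably many Gibbs states whose potentials have variations $O(2^{-n^\alpha})$. They have the same Rényi density at every integer order $k\ge2$, but pairwise different entropy densities. Each clusters exponentially and has a real-analytic $K$. We also construct an exponentially clustering state that matches a product state at all these orders but has a different entropy density.

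For classical Gibbs states with exponentially decaying variations, we prove uniqueness under a condition on the data alone: $K(k)$ must approach its asymptote at rate $O(k^{-p})$ for some $p>1$. All finite-range potentials and an open dense set of Hölder potentials satisfy this condition. In this class, a set $\mathcal S$ of orders determines the entropy density if and only if $\sum_{k\in\mathcal S}1/k=\infty$. Thus prime orders suffice, while the orders produced by repeated squaring do not.

## 1. Introduction

Let $\rho_n$ be the density matrix of $n$ consecutive sites in a shift-invariant state of a spin chain. Its entropy density and Rényi densities are

$$
h=-\lim_{n\to\infty}\frac1n\operatorname{tr}(\rho_n\log\rho_n),\qquad h_k=\lim_{n\to\infty}\frac{\log\operatorname{tr}\rho_n^k}{n(1-k)}.
$$

For integer $k\ge2$, the density $h_k$ is a free energy of $k$ coupled copies of the chain, and it is often much easier to compute than $h$. Fannes and Van Ryn [2] recovered $h$ from these numbers for quasi-free fermions. They observed that in general even uniqueness was unknown:

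***When do the numbers $h_2,h_3,h_4,\dots$ determine $h$?***

### 1.1 What the Limit Discards

For fixed $n$ there is no difficulty, since the trace powers determine the spectrum of $\rho_n$. The densities retain only exponential growth rates. For example, mix a pure product state with the maximally mixed state. Then $h_k=0$ for every $k\ge2$, while $h$ varies with the mixing weight.

That example does not cluster, and its Rényi density jumps at order one. The substantial question concerns states with rapid decay of correlations and no singularity in the order.

### 1.2 Our Approach: Infinitely Many Nodes in Exponent Space

Sao [1] estimates a log-determinant by regarding logarithms of trace powers as samples of a function of the exponent, and then differentiating. Two obstructions appear in that work. Complex zeros of the trace limit analytic continuation, and null vectors of the moment constraints produce indistinguishable spectra.

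We carry both ideas to the thermodynamic limit. Put

$$
K(t)=\lim_{n\to\infty}\frac1n\log\operatorname{tr}\rho_n^t .
$$

Then $K(1)=0$ and $K(k)=(1-k)h_k$. The functions under the limit are convex, so $h=-K'(1)$ whenever $K$ is differentiable at $1$.

For uniqueness, we control the complex zeros of a generating function of the traces. This continues $K$, with finitely many branches, to a region almost as large as a half-plane. For non-uniqueness, we build states whose moment constraints are exactly linear in a sequence of integer multiplicities. The null vector becomes an integer power series with infinitely many prescribed zeros.

### 1.3 Contributions

1. **Do the integer orders always suffice?** No. They fail for exponentially clustering Gibbs states with analytic $K$ (Theorem 5.4), and even for the data of a product state (Theorem 5.5).
2. **When do they suffice?** Among Hölder Gibbs states, whenever the data approach their asymptote at rate $O(k^{-p})$ with $p>1$ (Theorem 4.1). This condition is generic (Proposition 4.3).
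3. **Which orders are then needed?** Exactly the sets whose reciprocals have divergent sum (Corollary 4.2 and Theorem 5.6).

**Scope.** All our states are diagonal in a product basis. The counterexamples therefore answer the question for both quantum and classical chains. The uniqueness theorem is classical, and it assumes exact data.

**Organization.** Section 2 gives notation and earlier work. Section 3 develops the analytic tools, and Section 4 proves uniqueness. Section 5 constructs the counterexamples, and Section 6 concludes. Three technical proofs are in the appendix.

## 2. Background and Related Work

### 2.1 Problem Setup and Notation

Let $\mathcal A$ be a finite alphabet and $\sigma$ the shift on $\mathcal A^{\mathbb N}$. A *state* is a shift-invariant probability measure $\mu$, and $\rho_n$ is the diagonal matrix of its cylinder probabilities $\mu[x_0\dots x_{n-1}]$. The state *clusters exponentially* if the covariance of two events separated by $d$ sites is $O(e^{-cd})$, uniformly in the events.

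For a potential $\varphi:\mathcal A^{\mathbb N}\to\mathbb R$, let $\operatorname{var}_n\varphi$ be its largest oscillation on a cylinder of length $n$. It is *Hölder* if $\operatorname{var}_n\varphi=O(\theta^n)$ for some $0<\theta<1$. Write

$$
\varphi^{(n)}=\sum_{i<n}\varphi\circ\sigma^i,\qquad Z_n(t)=\sum_{\sigma^nx=x}e^{t\varphi^{(n)}(x)},\qquad P(t)=\lim_{n\to\infty}\frac1n\log Z_n(t).
$$

A *Gibbs state* for $\varphi$ satisfies

$$
\mu[x_0\dots x_{n-1}]\asymp e^{\varphi^{(n)}(x)-nP(1)},
$$

where $\asymp$ means equality up to uniformly bounded factors. Such a state exists and is unique when the variations are summable [9]. For it, $K(t)=P(t)-tP(1)$, which is the pressure function of $\varphi-P(1)$.

### 2.2 Classical Facts About Pressure

We use three standard facts about a Hölder potential [8, 10].

- **(F1)** The function $P$ is real-analytic on $\mathbb R$, and $Z_n(t)e^{-nP(t)}\to1$ for each real $t$.
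- **(F2)** We have $P(t)=\max_\mu\bigl(h(\mu)+t\int\varphi\,d\mu\bigr)$. Let $a=\max_\mu\int\varphi\,d\mu$, and let $b$ be the largest entropy of a maximizer. Then
$$\delta(t):=P(t)-at-b$$
is nonincreasing and tends to $0$ as $t\to\infty$.
- **(F3)** There is a Hölder function $v$ with $\varphi+v-v\circ\sigma\le a$.

Our certificate for uniqueness is the **tail condition**

$$
\delta(t)=O(t^{-p})\quad\text{for some }p>1. \tag{T}
$$

By monotonicity, it is enough that (T) hold along the integers. For a Gibbs state, it says that $(1-k)h_k$ is an affine function of $k$ up to $O(k^{-p})$.

### 2.3 Reconstruction From Integer Orders

Życzkowski [4] and Fannes [3] relate the von Neumann entropy to Rényi entropies in finite dimension. The reconstruction in [2] concerns densities of quasi-free states. Van Hemmen and Palmer [5] examined the difficulty of continuing from integer replica numbers after a thermodynamic limit.

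### 2.4 Flexibility of Pressure Functions

The closest negative result we know is due to Kucherenko and Quas [6]. They realize a broad class of convex functions on a half-line as pressure functions of continuous potentials. Integer samples therefore cannot determine the pressure of a merely continuous potential. That theorem does not supply summable variations or clustering, and our examples have both.

The same authors [7] show that $\delta$ decays exponentially for generic Hölder potentials, but can decay arbitrarily slowly for exceptional ones.

### 2.5 Zeta Functions and Renewal Constructions

Analytic continuation of dynamical zeta functions is due to Ruelle, Pollicott and Haydn; see [8]. We need a quantitative version as $|t|\to\infty$. Our Hilbert–Schmidt estimate is in the spirit of resonance counting for hyperbolic surfaces [12].

Potentials built from renewal blocks go back to Hofbauer [13]. Rounding a power series to integer coefficients by multiplying it by a unit is also a known device; see [14].

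## 3. Zeta-Function Framework

Fix a Hölder potential and define

$$
D(s,t)=\exp\Bigl(-\sum_{n\ge1}\frac{Z_n(t)}{n}\,e^{-n(at+b+s)}\Bigr). \tag{1}
$$

Since $|Z_n(t)|\le Z_n(\operatorname{Re}t)$, this function is holomorphic and nonzero for $\operatorname{Re}s>\delta(\operatorname{Re}t)$.

### 3.1 Growth in the Exponent

**Proposition 3.1 (Small order of growth).** *For each $0<\varepsilon<1/2$ there are $\eta>0$, $t_0\ge1$ and $C$, with $\delta(t_0)\le\eta/2$, such that $D$ extends holomorphically to $\operatorname{Re}s>-8\eta$, $\operatorname{Re}t>t_0$ and satisfies*

$$
\boxed{|D(s,t)|\le\exp(C|t|^\varepsilon).}
$$

*Proof.* See Appendix A.1. ∎

For real $t>t_0$, (F1) gives $(s-\delta(t))\,\partial_s\log D\to1$ as $s\downarrow\delta(t)$. Hence

$$
s=\delta(t)\ \text{ is a simple zero of }D(\cdot,t). \tag{2}
$$

### 3.2 A Positive Harmonic Function

**Lemma 3.2 (Positivity).** *With these constants, $D(\cdot,t)$ has $O(|t|^\varepsilon)$ zeros $s_i(t)$ in the disc $|s-\eta|\le4\eta$. For a sufficiently large $C_1$, the function*

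$$
U(s,t)=\operatorname{Re}\bigl(\partial_s\log D(s,t)+C_1t^\varepsilon\bigr)
$$

*is positive on $\{\operatorname{Re}t>t_0,\ \operatorname{Re}s>\delta(\operatorname{Re}t)\}$. At points of this set with $|s|\le\eta$,*

$$
U(s,t)=\sum_i\operatorname{Re}\frac1{s-s_i(t)}+O(|t|^\varepsilon). \tag{3}
$$

*Proof.* Periodic points satisfy $\varphi^{(n)}\le na$. Therefore
$$|Z_n(t)e^{-n(at+b)}|\le Z_n(t_0)e^{-n(at_0+b)}\le Ce^{n\eta/2}.$$
It follows that $\log D$ and $\partial_s\log D$ are uniformly bounded on $\operatorname{Re}s\ge\eta$.

We use Landau's lemma [15, §3.9], together with Jensen's formula. Suppose $f$ is holomorphic on $|s-s_0|\le r$, with $f(s_0)\ne0$ and $|f|\le e^B|f(s_0)|$ for some $B>1$. Then $f$ has $O(B)$ zeros $s_i$ within distance $r/2$ of $s_0$, and
$$f'/f=\sum_i(s-s_i)^{-1}+O(B/r)\qquad(|s-s_0|\le r/4).$$

Apply this to $D(\cdot,t)$ with $r=8\eta$, $B=O(|t|^\varepsilon)$ and $s_0=\eta+iy$. The choice $y=0$ gives the zero count and (3).

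Every zero has real part at most $\delta(\operatorname{Re}t)$, so each fraction has positive real part on the stated set. Varying $y$ gives $\operatorname{Re}\partial_s\log D\ge-C|t|^\varepsilon$ throughout that set. Finally, $\operatorname{Re}t^\varepsilon\ge|t|^\varepsilon/2$. ∎

### 3.3 Isolating the Leading Zeros

The number of zeros may grow with $|t|$. Under (T), Harnack's inequality for $U$ keeps a fixed number of them apart from all the others.

**Lemma 3.3 (Isolation).** *Assume* (T). *There are $\beta\in(1,p)$, $\kappa>1$ and $T_0$ such that $D(\cdot,t)$ has no zero on the circle $|s|=(\operatorname{Re}t)^{-\beta}$ for any $t$ in*

$$
\Omega=\{t:\ \operatorname{Re}t>T_0,\ |\operatorname{Im}t|<(\operatorname{Re}t)^\kappa\}.
$$

*Proof.* See Appendix A.2. ∎

The inequality $\kappa>1$ is essential. In any sector of opening less than $\pi$, the function $e^{-Ct}\sin\pi t$ is bounded for large $C$ and vanishes at every integer.

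## 4. When Is the Entropy Density Determined?

### 4.1 Uniqueness

**Theorem 4.1 (Uniqueness from integer orders).** *Let $\varphi$ and $\psi$ be Hölder potentials, possibly on different alphabets, and suppose that $\varphi$ satisfies* (T). *Let $\mathcal S$ be a set of positive integers with $\sum_{k\in\mathcal S}1/k=\infty$. If $P_\varphi=P_\psi$ on $\mathcal S$, then $P_\varphi=P_\psi$ on $\mathbb R$.*

*Proof.* Since $\mathcal S$ is unbounded, the two pressures have the same asymptote. Thus $\delta_\varphi=\delta_\psi$ on $\mathcal S$.

**Step 1: A polynomial equation for $\delta_\varphi$.** Take $\Omega$ from Lemma 3.3. By the argument principle, the number of zeros of $D_\varphi(\cdot,t)$ in $|s|<(\operatorname{Re}t)^{-\beta}$ is constant on $\Omega$, and their power sums are holomorphic in $t$. These zeros are therefore the roots of a monic polynomial in $s$ with holomorphic coefficients. By (2) and (T), they include $\delta_\varphi(t)$ for large real $t$.

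Factor this polynomial over the field of meromorphic functions on $\Omega$. Its monic factors have bounded roots, so their coefficients are holomorphic. By real-analyticity, one irreducible factor $W$ satisfies $W(\delta_\varphi(t),t)=0$ for all real $t\in\Omega$.

Away from the zeros of the discriminant, the roots of $W$ form a connected covering. Otherwise the symmetric functions of one component would give a proper factor.

**Step 2: A function that vanishes at the nodes.** Apply Proposition 3.1 to $\psi$ with $\varepsilon=1/4$. After increasing $T_0$, the product

$$
F(t)=\prod_{s:\,W(s,t)=0}D_\psi(s,t),
$$

taken with multiplicity, is holomorphic on $\Omega$ and satisfies $|F(t)|\le\exp(C|t|^{1/4})$. By (2), it vanishes at every large $k\in\mathcal S$.

**Step 3: The function is zero.** Choose $\omega$ with $1/\kappa<\omega<1$. For $\operatorname{Re}\tau\ge1$,

$$
\operatorname{Re}(\tau+\tau^\omega)\ge\cos(\pi\omega/2)|\tau|^\omega,\qquad|\tau+\tau^\omega|\le2|\tau|.
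$$

So $\tau\mapsto\tau+\tau^\omega$ maps some half-plane $\operatorname{Re}\tau>R$ into $\Omega$. On that half-plane, $F(\tau+\tau^\omega)e^{-\sqrt\tau}$ is bounded and holomorphic.

For each large $k\in\mathcal S$, this function vanishes at the real solution $\tau_k$ of $\tau+\tau^\omega=k$. Since $\tau_k\sim k$, we have $\sum1/\tau_k=\infty$. The Blaschke condition fails, and hence $F\equiv0$.

**Step 4: Identifying the zero.** It follows that $D_\psi$ vanishes on an open subset of the covering from Step 1. By connectedness it vanishes on the whole covering. In particular, $D_\psi(\delta_\varphi(t),t)=0$ for all large real $t$.

At a large $k\in\mathcal S$, this zero coincides with the simple zero $\delta_\psi(k)$. The implicit function theorem gives $\delta_\varphi=\delta_\psi$ near $k$, and (F1) extends the equality to $\mathbb R$. ∎

**Corollary 4.2 (Entropy).** *Let $\mu$ and $\nu$ be Hölder Gibbs states, with $\mu$ satisfying* (T). *Let $\mathcal S\subseteq\{2,3,\dots\}$ satisfy $\sum_{k\in\mathcal S}1/k=\infty$. If $h_k(\mu)=h_k(\nu)$ for all $k\in\mathcal S$, then $h(\mu)=h(\nu)$.*

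*Proof.* Subtract constants from the potentials so that $P(1)=0$. Then $P=K$, and Theorem 4.1 applies. ∎

### 4.2 How Common Is the Tail Condition?

The following statement is essentially known [7]. We include a proof in our setting.

**Proposition 4.3.** *The function $\delta$ decays exponentially*

1. *for every potential that depends on finitely many coordinates;*
2. *for each $\theta$, on an open dense subset of the Banach space with norm $\|\varphi\|_\theta=\|\varphi\|_\infty+\sup_n\theta^{-n}\operatorname{var}_n\varphi$.*

*Proof.* (1) The number $e^{P(t)-at}$ is the spectral radius of a finite transfer matrix. Each cycle has weight $e^{-ct}$ for some $c\ge0$. The coefficients of the characteristic polynomial therefore converge exponentially fast, and so do its roots.

(2) By Contreras's theorem [11], a dense set of potentials $\varphi_0$ have a maximizing measure $\mu_O$ supported on a periodic orbit $O$. Let $r$ be its period. Let $V$ be the clopen set of sequences whose first $2r$ symbols match no point of $O$.

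A stretch of orbit that avoids $V$ follows $O$. The sum of $\psi$ along such a stretch differs by $O(\|\psi\|_\theta)$ from its length times $\int\psi\,d\mu_O$. Splitting orbits at their visits to $V$ gives

$$
\Bigl|\int\psi\,d\mu-\int\psi\,d\mu_O\Bigr|\le C_O\|\psi\|_\theta\,\mu(V)
$$

for every state $\mu$.

Let $\varphi=\varphi_0-2c\mathbf 1_V+\psi$ with $C_O\|\psi\|_\theta<c$. Then $\int\varphi\,d\mu\le\int\varphi\,d\mu_O-c\mu(V)$. By (F2),

$$
0\le P_\varphi(t)-t\int\varphi\,d\mu_O\le P_{-c\mathbf 1_V}(t)\qquad(t\ge0).
$$

The right side has asymptote $0$, so it decays exponentially by (1). These open balls of potentials approach $\varphi_0$ as $c\to0$. ∎

## 5. Why No Reconstruction Works for All Clustering States

### 5.1 Setup

Distinguish a marker symbol $\#$. Assign an energy $E(w)$ to each finite word $w$ in the other symbols, including the empty word. Assume that $E-E_0$ is bounded for some additive energy $E_0(w)=\sum_iE_0(w_i)$. Define

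$$
\Lambda(z,t)=\sum_wz^{|w|+1}e^{-tE(w)}.
$$

For real $t$, this series is comparable to a geometric series. The equation $\Lambda(z,t)=1$ therefore has a unique positive root $z(t)$, strictly inside the disc of convergence. The root is real-analytic in $t$.

Let $\mu_E$ be the stationary process formed by concatenating independent blocks $\#w$ with probabilities $z(1)^{|w|+1}e^{-E(w)}$.

**Lemma 5.1 (Renewal states).** *The state $\mu_E$ clusters exponentially, and*

$$
K(t)=t\log z(1)-\log z(t),\qquad h=\frac{z'(1)}{z(1)}-\log z(1). \tag{4}
$$

*Proof.* For a word $x$ of length $n$, let $H(x)$ be the sum of $E$ over the words between consecutive markers, plus the $E_0$-energy of the remaining non-marker symbols. Summing the geometric series over completions of the end pieces gives
$$\mu_E[x]\asymp z(1)^ne^{-H(x)}.$$
In particular $\mu_E[xy]\asymp\mu_E[x]\mu_E[y]$, so the limit defining $K$ exists.

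With $Q=\sum_wz^{|w|}e^{-tE_0(w)}$, we have

$$
\sum_xz^{|x|}e^{-tH(x)}=Q+\frac{zQ^2}{1-\Lambda(z,t)}.
$$

The radius of convergence is $z(t)$, which proves (4).

Given any finite past, the next symbol is $\#$ with probability at least some $c>0$. Run two independent copies from different pasts. Except with probability $(1-c^2)^d$, they show a marker at the same site within $d$ steps. From then on they can be coupled to agree. ∎

Now let $\widetilde E$ be a second energy with the same $E_0$, and put

$$
R(t)=\widetilde\Lambda(z(t),t)-\Lambda(z(t),t).
$$

Then $\tilde z(t)=z(t)$ exactly when $R(t)=0$. At such a point, $R'=\partial_z\widetilde\Lambda\cdot(z'-\tilde z')$. By (4),

$$
R=0\text{ on }\mathcal S\cup\{1\}\ \text{ and }\ R'(1)\ne0\quad\Longrightarrow\quad\tilde h_k=h_k\text{ on }\mathcal S\ \text{ and }\ \tilde h\ne h. \tag{5}
$$

### 5.2 Making the Constraints Linear

For the potential to be regular, long blocks may have their energies changed only slightly. We arrange many slight changes so that they telescope.

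Take the alphabet $\{0,1,\#\}$, the additive energy $E_0=0$, and a constant $A\ge1$. Let $m=m(L)$ be a nondecreasing integer sequence tending to infinity, with $1\le m(L)<L$ for $L\ge2$. Set $E(w)=A$ when $|w|\le1$.

For $|w|=L\ge2$, read the first $m$ bits as an integer $0\le j<2^m$, with the most significant bit first. Call the rest of the word $w'$, and set

$$
E(w)=A+2^{-m}\bigl(j+\mathbf 1_{B_{L,j}}(w')\bigr).
$$

Here $B_{L,j}\subseteq\{0,1\}^{L-m}$ is any set of size $2^{L-m-1}+n_{L,j}$. The free parameters are the integers $n_{L,j}$, subject to

$$
|n_{L,j}|\le2^{L-m-1}. \tag{6}
$$

From now on, $\Lambda$ and $z(t)$ refer to the choice $n_{L,j}=0$, and tildes refer to a general choice. The function $z(t)$ is strictly increasing because all energies are positive.

**Lemma 5.2 (Exact linearity).** *Each choice gives the Gibbs state of a potential with $\operatorname{var}_n\varphi\le2^{-m(n-1)}$ for $n\ge3$. Moreover, $0<1-2\tilde z(t)\le e^{-At}/2$ for $t\ge0$, and*

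$$
\widetilde\Lambda-\Lambda=ze^{-At}\sum_{L\ge2}z^L\sum_{j<2^m}n_{L,j}\bigl(e^{-t(j+1)2^{-m}}-e^{-tj2^{-m}}\bigr). \tag{7}
$$

*Proof.* Put $\varphi=-E(w)$ on sequences beginning with $\#w\#$, and $\varphi=0$ on sequences beginning with a bit. For an infinite string of bits, put $\varphi(\#x_1x_2\dots)=-A-\sum_ix_i2^{-i}$.

The number $E(w)-A$ lies in the closed dyadic interval specified by the first $m(L)$ bits of $w$. This gives the variation bound. The estimate for $\mu_E[x]$ in the proof of Lemma 5.1 is the Gibbs property.

Since $E\ge A$, we have $1\le\tilde ze^{-At}/(1-2\tilde z)$, which gives the bound on $\tilde z$. Finally, adding one element to $B_{L,j}$ raises one energy by $2^{-m}$. This proves (7). ∎

By (4), the function $K$ of each of these states approaches its asymptote exponentially fast.

### 5.3 Matching Every Integer Order

**Lemma 5.3 (Integer null vectors).** *Let $0<\alpha<1/2$. Let $z_1<z_2<\cdots$ lie in $(0,1/2)$ and satisfy $1-2z_k\le e^{-k}$. There are power series $g(z)=\sum_{L\ge2}n_Lz^L$, with integer coefficients satisfying*

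$$
|n_L|\le2^{L-L^\alpha-1},
$$

*that have a simple zero at each $z_k$. They can be chosen with uncountably many different values of $g'(z_1)$.*

*Proof.* See Appendix A.3. ∎

**Theorem 5.4 (Non-uniqueness for Gibbs states).** *For each $0<\alpha<1/2$, there is an uncountable family of states on three symbols with the following properties.*

1. *Each is the Gibbs state of a potential with $\operatorname{var}_n\varphi=O(2^{-n^\alpha})$, and each clusters exponentially.*
2. *Each has a real-analytic $K$ that approaches its asymptote exponentially fast.*
3. *All have the same $h_k$ for every integer $k\ge2$.*
4. *Their entropy densities are pairwise different.*

*Proof.* Take $A=1$ and $m(L)=\lfloor L^\alpha\rfloor$. Apply Lemma 5.3 to $z_k=z(k)$, and set $n_{L,j}=n_L$ for every $j$. Condition (6) holds, so Lemmas 5.1 and 5.2 give properties 1 and 2.

The inner sum in (7) telescopes:

$$
\boxed{\widetilde\Lambda(z,t)-\Lambda(z,t)=(e^{-2t}-e^{-t})\,z\,g(z).} \tag{8}
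$$

Therefore $\tilde z(k)=z(k)$ for all $k\ge1$, which gives property 3. Implicit differentiation at $(z_1,1)$ gives

$$
\tilde z'(1)=\frac{-\partial_t\Lambda}{\partial_z\Lambda+(e^{-2}-e^{-1})z_1g'(z_1)}.
$$

The numerator is positive and independent of $g$. By (4), different values of $g'(z_1)$ give different entropy densities. ∎

**Theorem 5.5 (Matching a product state).** *Consider the product state with one-site probabilities proportional to $(1,1,e^{-1},e^{-1})$. Some exponentially clustering state with real-analytic $K$ has the same $h_k$ for every integer $k\ge2$, but a different $h$.*

*Proof.* Use the alphabet $\{0,1,*,\#\}$. Let $E_0(w)$ count the stars in $w$, and put $E=1+E_0$. Then $\mu_E$ is the stated product state, and $z(t)=1/(2+2e^{-t})$.

Take $g$ from Lemma 5.3 with $z_k=z(k)$. If $n_L>0$, raise the energies of $n_L$ star-free words of length $L$ from $1$ to $2$. If $n_L<0$, lower the energies of $|n_L|$ one-star words of length $L$ from $2$ to $1$. There are enough words of each kind, since $|n_L|\le2^{L-1}$.

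Identity (8) holds again. Lemma 5.1 and (5) complete the proof. ∎

By Corollary 4.2 and Proposition 4.3, no Hölder Gibbs state can play this role.

### 5.4 Sparse Orders Fail Even for Hölder States

**Theorem 5.6 (Sharpness of the divergence condition).** *Let $\mathcal S\subseteq\{2,3,\dots\}$ satisfy $\sum_{k\in\mathcal S}1/k<\infty$. There are two Hölder Gibbs states on three symbols, both satisfying* (T), *with equal $h_k$ for all $k\in\mathcal S$ and different $h$.*

*Proof.* Put $\mathcal S'=\mathcal S\cup\{1\}$ and $\hat f(t)=\int_0^1f(y)e^{-ty}\,dy$. Take $m(L)=\lfloor L/2\rfloor$, so that the potentials of Lemma 5.2 are Hölder. We will choose $A$ large. Write $u(t)=2z(t)$.

**Step 1: Reduction.** Call $\chi_L$ *admissible* if it is constant on the dyadic intervals of length $2^{-m}$, takes values in $2^{-L}\mathbb Z$, and satisfies $\|\chi_L\|_\infty\le2^{-m-1}$. The values of $2^L\chi_L$ are then integers $n_{L,j}$ satisfying (6). We use only lengths $L\ge10$. By (7),

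$$
R(t)=-t\,z(t)e^{-At}G(t),\qquad G(t)=\sum_{L\ge10}u(t)^L\hat\chi_L(t).
$$

By (5), it suffices to arrange $G=0$ on $\mathcal S'$ and $G'(1)\ne0$.

**Step 2: Biorthogonal functions.** We use a classical theorem [16, 17]. For distinct positive integers $k$ with summable reciprocals, the exponentials $e^{-ky}$ have a biorthogonal family in $L^2(0,1/2)$ with norms $O_\epsilon(e^{\epsilon k})$ for every $\epsilon>0$.

Convolve this family with a fixed nonnegative smooth bump supported in $(0,1/2)$, and renormalize. We obtain smooth functions $e_k$, supported in $(0,1)$, with

$$
\hat e_k(j)=\mathbf 1_{j=k}\quad(j,k\in\mathcal S'),\qquad\|e_k\|_{\rm Lip}=O(e^k).
$$

Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Define

$$
\mathcal Jr=\sum_{k\in\mathcal S'}\bigl(u(k)^{-1}-1\bigr)\hat r(k)\,e_k .
$$

Lemma 5.2 gives $0<u(k)^{-1}-1\le e^{-Ak}$. The norm of $\mathcal J:L^\infty\to\mathrm{Lip}$ therefore tends to $0$ as $A\to\infty$. Assume it is at most $1$.

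**Step 3: Rounding.** Put $\epsilon_L=2^{-m(L)}/10$. Let $q_{10}=c(e_1'-e_1)$, where $c>0$ is independent of $A$ and $\|q_{10}\|_{\rm Lip}\le\epsilon_{10}$. Then
$$\hat q_{10}(t)=c(t-1)\hat e_1(t).$$
We choose admissible $\chi_L$ recursively so that

$$
r_L:=q_L-\chi_L\ \text{ satisfies }\ \|r_L\|_\infty\le\epsilon_L,\qquad q_{L+1}:=r_L+\mathcal Jr_L .
$$

To see that this is possible, write

$$
q_L=q_{10}+\sum_{10\le i<L}\mathcal Jr_i-\sum_{10\le i<L}\chi_i . \tag{9}
$$

The first two terms have Lipschitz constant at most $1/320+1/80<1/20$. The last is constant on the current dyadic intervals. Rounding on each interval therefore leaves an error at most $2^{-m}/20+2^{-L}\le\epsilon_L$.

Also $\|q_L\|_\infty\le2\epsilon_{L-1}\le4\epsilon_L$. Hence $\|\chi_L\|_\infty\le5\epsilon_L=2^{-m-1}$, as required.

**Step 4: The values and the derivative.** For $k\in\mathcal S'$, the recursion gives
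$$\hat\chi_L(k)=\hat q_L(k)-u(k)\hat q_{L+1}(k).$$
The series for $G(k)$ thus telescopes to $u(k)^{10}\hat q_{10}(k)=0$.

Now let $A\to\infty$. Then $u(1)\to1$. At $(z(1),1)$ we have $-\partial_t\Lambda\le A+1$, while $z\,\partial_z\Lambda$ is the mean block length. That mean is comparable to $(1-u(1))^{-1}\ge e^A$, so $u'(1)\to0$.

The sum $\sum_LL\|\chi_L\|_\infty$ is bounded uniformly in $A$. Using (9), we obtain

$$
G'(1)=\sum_L\hat\chi_L'(1)+o(1)=\hat q_{10}'(1)+o(1)=c+o(1).
$$

This is nonzero for large $A$. ∎

## 6. Conclusion

- **What is determined.** Within the class of Hölder Gibbs states satisfying (T),
$$
\boxed{(h_k)_{k\in\mathcal S}\text{ determines }h\iff\sum_{k\in\mathcal S}\frac1k=\infty.}
$$
- **What is not determined.** The full integer sequence can fail to determine $h$, even given exponential clustering, analyticity of $K$ and stretched-exponential variations together.
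- **What a replica calculation must check.** Ruling out a phase transition in the order does not justify continuation from the integers. For classical Hölder Gibbs states, condition (T) is a sufficient test for uniqueness, and it involves only the integer data.

### Future Work

- **Slow tails.** We do not know whether Theorem 4.1 holds without (T).
- **Intermediate decay.** Variations of order $e^{-n^\alpha}$ with $1/2\le\alpha<1$ lie between our positive and negative results.
- **Noncommuting interactions.** A quantum version of Theorem 4.1 would need a substitute for Proposition 3.1.

## A. Appendix

### A.1 Proof of the Growth Bound

**Step 1: Parameters.** By (F3), we may assume that $a=0$ and $\varphi\le0$, without changing $D$. Let $\operatorname{var}_j\varphi\le C_0\theta^j$.

Choose $\eta>0$ with $20\eta<\varepsilon\log(1/\theta)$. Then choose $t_0\ge1$ with $\delta(t_0)\le\eta/2$. Put $\Gamma=e^{P(t_0)}$ and $z=e^{-b-s}$. On the required domain, $|z|\Gamma<e^{9\eta}$.

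Let $\nu$ be the Gibbs state of $t_0\varphi$. We have

$$
e^{t_0\varphi^{(n)}(x)}\le C\,\Gamma^n\nu[x_0\dots x_{n-1}],\qquad Z_n(t_0)\le C\,\Gamma^n. \tag{10}
$$

Let $\varphi_j(x)$ be the minimum of $\varphi$ on $[x_0\dots x_j]$. For a small constant $\xi$, fixed in Step 3, take $\ell\ge1$ with $C_0|t|\theta^\ell<\xi$. Write $e^{t\varphi}=\sum_{k\ge0}f_k$, where

$$
f_0=e^{t\varphi_\ell},\qquad f_k=e^{t\varphi_{\ell+k}}-e^{t\varphi_{\ell+k-1}}\quad(k\ge1).
$$

Since $\varphi_j\le\varphi\le0$ and $\operatorname{Re}t>t_0$,

$$
|f_k|\le\omega_ke^{t_0\varphi},\qquad\omega_0=1,\quad\omega_k=\xi\theta^k\ \ (k\ge1). \tag{11}
$$

**Step 2: Cutting periodic words.** Substitute this expansion into each factor of $Z_n(t)$. The resulting terms are indexed by a periodic point and an $n$-periodic sequence $(k_i)_{i\in\mathbb Z}$. Call $i$ a *cut* if $j+k_j<i$ for every $j<i$. Let $Z_n^0$ be the sum of the terms with no cut.

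Call $(k_0,\dots,k_{r-1})$ *irreducible* if $j+k_j<r$ for all $j$ and the intervals $(j,j+k_j]$ cover $1,\dots,r-1$. These are exactly the sequences that occur between consecutive cuts. For such a sequence, $\prod_{j<r}f_{k_j}(\sigma^jx)$ depends only on the first $r+\ell$ symbols.

For $v,v'\in\mathcal A^\ell$, let $M_r(v,v')$ be the sum of these products over all irreducible sequences of length $r$ and all words of length $r+\ell$ that begin with $v$ and end with $v'$. Recording the location of position $0$ within its block gives

$$
Z_n-Z_n^0=\sum_{d\ge1}\ \sum_{r_1+\dots+r_d=n}r_1\operatorname{tr}(M_{r_1}\cdots M_{r_d}).
$$

By cyclic symmetry, the factor $r_1$ may be replaced by $n/d$. With $M(z)=\sum_rz^rM_r$, we obtain for small $z$

$$
D=\det\bigl(I-M(z)\bigr)\exp\Bigl(-\sum_n\frac{z^nZ_n^0}{n}\Bigr). \tag{12}
$$

**Step 3: Convergence.** Put $\xi'=\xi\sum_{k\ge1}\theta^{k/2}$. A sequence with no cut has $\sum k_i\ge n$ over one period. By (10) and (11),

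$$
|Z_n^0|\le C\,\Gamma^n\theta^{n/2}(1+\xi')^n.
$$

Let $c_r$ be the sum of $\prod_j\omega_{k_j}$ over the irreducible sequences of length $r$. These sequences have $\sum k_j\ge r-1$, so

$$
c_1=1,\qquad c_r\le\theta^{(r-1)/2}\bigl((1+\xi')^r-1\bigr)\quad(r\ge2).
$$

Our choice of $\eta$ gives $e^{9\eta}\theta^{1/2}<1$. Fix $\xi$ so small that

$$
e^{9\eta}\theta^{1/2}(1+\xi')<1,\qquad\sum_rc_re^{9\eta r}\le\Theta:=e^{10\eta}.
$$

Both series in (12) now converge for $|z|\Gamma<e^{9\eta}$, and the exponential factor is uniformly bounded. For fixed $\ell$, the right side of (12) is jointly holomorphic in $z$ and $t$. Different values of $\ell$ give functions that agree for small $z$. Together they define the required extension.

**Step 4: The determinant.** Sum (11) over concatenations of blocks and use (10). This gives

$$
|\operatorname{tr}M(z)^n|\le C\Theta^n,\qquad|M(z)^\ell(v,v')|\le C\Theta^\ell\nu[v].
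$$

For the second bound, note that $\ell$ blocks have total length $N\ge\ell$. The underlying word is then a word of length $N$ beginning with $v$, followed by $v'$.

Let $\mu_i$ be the eigenvalues of $M(z)$. Schur's inequality, applied after a diagonal similarity, gives

$$
\sum_i|\mu_i|^{2\ell}\le\sum_{v,v'}|M(z)^\ell(v,v')|^2\frac{\nu[v']}{\nu[v]}\le C^2\Theta^{2\ell}.
$$

For every complex $w$ and every $N\ge1$,
$$\log|1-w|+\operatorname{Re}\sum_{1\le n<N}\frac{w^n}{n}\le N|w|^N.$$
For $|w|\le1$ this follows from the standard estimate for Weierstrass factors, and for $|w|>1$ it holds term by term. Taking $N=2\ell$ and summing over the eigenvalues yields

$$
\log|\det(I-M(z))|\le C'\ell\,\Theta^{2\ell}.
$$

The least permitted $\ell$ is $\log|t|/\log(1/\theta)+O(1)$. Since $20\eta<\varepsilon\log(1/\theta)$, the last bound is $O(|t|^\varepsilon)$. ∎

### A.2 Proof of the Isolation Lemma

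We use Harnack's inequalities for a nonnegative harmonic function $v$ on the right half-plane. For $x,y>0$,

$$
v(x)\le\max(x/y,\,y/x)\,v(y),\qquad v(x\pm iy)\le(1+y/x)^2v(x). \tag{13}
$$

Choose $1<\lambda<2$ with $\lambda^5<p$, and set

$$
\beta_1=\lambda,\qquad\beta_2=1+\lambda(\lambda-1),\qquad\beta=\frac{\beta_1+\beta_2}2,\qquad\gamma=\frac{\beta_2-\beta_1}4 .
$$

Then $1<\beta_1<\beta_2<\lambda^2$. Apply Lemma 3.2 with $0<\varepsilon<\gamma$. For large real $T$, define

$$
m_j(T)=T^{-\beta_j}U(T^{-\beta_j},T),\qquad j=1,2.
$$

**Step 1: Comparing scales.** Let $T^\lambda\le T'\le T^{\lambda^2}$. Put $T_*=T^{1/\lambda}$ and $\delta_*=\delta(T_*)$.

By (T), $\delta_*=O(T^{-p/\lambda})$. The numbers $T^{-\beta_2}$ and $T'^{-\beta_j}$ are at least $T^{-\lambda^4}$. Subtracting $\delta_*$ from any of them therefore changes it by a factor $1+O(T^{-c})$, where $c>0$ is a small fixed constant.

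Let $x=T^{-\beta_2}-\delta_*$. The function

$$
\tau\longmapsto U\bigl(\delta_*+x/\tau,\ T_*+(T-T_*)\tau\bigr)
$$

is positive and harmonic on $\operatorname{Re}\tau>0$. Compare its values at $1$ and at $\tau_1=(T'-T_*)/(T-T_*)$. With $x'=x/\tau_1$, inequality (13) gives

$$
x'U(\delta_*+x',T')\le m_2(T).
$$

Moreover,

$$
T'^{-\beta_j}\le T'^{-\beta_1}\le T^{1-\beta_2}/T'=(1+O(T^{-c}))\,x'.
$$

Applying (13) in the variable $s-\delta_*$ now yields

$$
m_j(T')\le(1+O(T^{-c}))\,m_2(T),\qquad j=1,2. \tag{14}
$$

Iterate along $T,T^\lambda,T^{\lambda^2},\dots$. The errors are summable, so (14) holds for every $T'\ge T^\lambda$. Consequently $m_1$ and $m_2$ are bounded at infinity, and

$$
\limsup_{T\to\infty}m_1(T)\le\liminf_{T\to\infty}m_2(T). \tag{15}
$$

**Step 2: A harmonic function that detects zeros.** Take any $T_*>t_0$, put $\delta_*=\delta(T_*)$, and let $0<x<y\le\eta/2$. By (13),

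$$
\Delta(t)=yU(\delta_*+y,t)-xU(\delta_*+x,t)
$$

is nonnegative on $\operatorname{Re}t>T_*$. It is also harmonic there.

Write $w_i=\delta_*-s_i(t)$, so that $\operatorname{Re}w_i\ge0$. By (3),

$$
\Delta(t)=\sum_id(w_i)+O(y|t|^\varepsilon),\qquad d(w)=\operatorname{Re}\Bigl(\frac y{y+w}-\frac x{x+w}\Bigr). \tag{16}
$$

For $\operatorname{Re}w\ge0$ we have

$$
0\le d(w)\le\min\bigl(|w|/x,\ y/|w|\bigr),\qquad d(w)\ge\tfrac12\ \text{ if }\ 4x\le|w|\le y/4. \tag{17}
$$

Nonnegativity is (13) applied to $\operatorname{Re}(s+w)^{-1}$. The upper bound follows from $d(w)=\operatorname{Re}\frac{w(y-x)}{(y+w)(x+w)}$. The last bound follows from $d(w)\ge1-|w|/y-x/|w|$.

**Step 3: A gap for real exponents.** Take $T_*=T^{1/\lambda}$, $x=T^{-\beta_2}-\delta_*$ and $y=T^{-\beta_1}-\delta_*$. By (15), $\Delta(T)\to0$. The error term in (16) also tends to $0$. By (17), for large $T$ every zero satisfies

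$$
|s_i(T)|\le5T^{-\beta_2}\quad\text{or}\quad|s_i(T)|\ge T^{-\beta_1}/5. \tag{18}
$$

**Step 4: A gap for complex exponents.** Now take $T_*=T/2$, $x=T^{-\beta}/8$ and $y=8T^{-\beta}$. By (17) and (18), each of the $O(T^\varepsilon)$ terms in (16) at $t=T$ is $O(T^{-2\gamma})$. Hence $\Delta(T)=O(T^{-\gamma})$.

Suppose that $\operatorname{Re}t=T$ and $|\operatorname{Im}t|\le T^{1+\gamma/4}$. The second inequality in (13), applied on $\operatorname{Re}t>T/2$, gives $\Delta(t)=O(T^{-\gamma/2})$. The error term in (16) again tends to $0$.

By (17), a zero on $|s|=T^{-\beta}$ would contribute at least $1/2$ to the sum in (16). This is impossible for large $T$, so the lemma holds with $\kappa=1+\gamma/4$. ∎

### A.3 Construction of the Integer Null Vectors

**Step 1: A function with the required zeros.** Choose $\alpha'$ and $0<\omega<1$ with $\alpha<\alpha'<\omega/(1+\omega)$. On $\mathbb C\setminus[1,\infty)$, define

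$$
f(u)=c_0\exp\bigl(-(1-u)^{-\omega}\bigr)\prod_{k\ge1}\Bigl(1-\frac{1-2z_k}{1-u}\Bigr),
$$

where $c_0$ is chosen so that $f(0)=1$. This function has real Taylor coefficients and a simple zero at each $2z_k$.

The product has modulus at most $\exp\bigl(C\log^2(2+|1-u|^{-1})\bigr)$. Choose $\vartheta\in(\pi/2,\pi)$ with $\omega\vartheta<\pi/2$. On the region $|u|\le2$, $|\arg(1-u)|\le\vartheta$, we then have

$$
|f(u)|\le C\exp\bigl(-c|1-u|^{-\omega}\bigr).
$$

Apply Cauchy's formula on the boundary of this region. On its two straight segments, $|u|\ge1+c|1-u|$. The Taylor coefficients therefore satisfy

$$
|f_L|\le C2^{-L}+C\max_{r>0}e^{-c(r^{-\omega}+Lr)}\le C'e^{-L^{\alpha'}}.
$$

**Step 2: Integer coefficients.** Since $f(0)=1$, we can choose $r_1,r_2,\ldots\in[-1/2,1/2]$ successively so that $f(2z)\bigl(1+\sum_{j\ge1}r_jz^j\bigr)$ has integer coefficients. The second factor has no zero in $|z|\le1/2$.

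For a set $J$ of positive integers and an integer $N\ge2$, put

$$
g_J(z)=z^Nf(2z)\Bigl(1+\sum_{j\ge1}r_jz^j\Bigr)\Bigl(1+\sum_{j\in J}z^j\Bigr).
$$

This series has integer coefficients and a simple zero at each $z_k$. Since $z_1<1/2$, different sets $J$ give different values of $\sum_{j\in J}z_1^j$, and hence of $g_J'(z_1)$.

**Step 3: Size of the coefficients.** The coefficients of $f(2z)$ are bounded by $C'2^Le^{-L^{\alpha'}}$. Because $L^{\alpha'}\le(L-j)^{\alpha'}+j^{\alpha'}$, multiplication by $z^j$ preserves a bound of this form and multiplies its constant by $2^{-j}e^{j^{\alpha'}}$. These factors are summable in $j$.

The coefficients of $g_J$ are therefore at most

$$
C''\,2^{-N}e^{N^{\alpha'}}\cdot2^Le^{-L^{\alpha'}},
$$

uniformly in $J$. For large $N$, this is at most $2^{L-L^\alpha-1}$ for every $L\ge2$. ∎
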